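# Empirical Depth Processes in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a square integrable random element of a separable Hilbert space, with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We impose regularity conditions on its one- and two-dimensional marginals which every log-concave law satisfies. We show that the sample medians of the projections of $X$ obey the central limit theorem, uniformly over the unit ball, if and only if $\sum_j(\lambda_j/j)^{1/3}<\infty$. We then consider the halfspace depth and the (median, MAD) projection depth, computed over the fixed set of directions whose variance is at least a given level. For symmetric laws, the same condition is necessary and sufficient for their uniform root-$n$ consistency, and we find the exact rate for every spectrum. For Brownian motion it is $n^{-1/2}(\log n)^{3/4}$. If the median and the MAD are replaced by their Hodges–Lehmann versions, the central limit theorem needs no condition on the eigenvalues.

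**Key Words:** Projection depth, halfspace depth, functional data, Donsker class, Hodges–Lehmann estimator.

**AMS subject classification:** Primary 62E20, 60F17; Secondary 62G35, 62R10.

## 1 Introduction

Depth functions order observations from the center outwards and lead to many robust estimators and tests. The halfspace depth (Tukey, 1975) and the projection depth (Zuo, 2003) apply a univariate statistic to each projection of the data and then optimize over the direction. Their large sample theory therefore rests on limit theorems that are uniform in the direction. In $\mathbb R^d$ this theory is due to Massé (2004) and Arcones et al. (2006). The latter paper treats, for each $k\ge1$, the median and the median absolute deviation (MAD) of the averages of $k$ observations. The case $k=2$ gives the Hodges–Lehmann estimator. Vapnik–Červonenkis (VC) theory handles all values of $k$ alike.

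Depth is now often applied to curves. In infinite dimensions both depths can degenerate unless the directions are restricted (Dutta et al., 2011; Chakraborty and Chaudhuri, 2014). Restricted versions were proposed, and shown to be consistent, by Yeon et al. (2025) and Bočinec et al. (2025). VC theory no longer applies, and it is natural to ask whether the central limit theorem survives.

Under conditions (M1)–(M3) below on the marginals, the answer depends on $k$. For $k=1$, the uniform central limit theorem for the directional estimators holds if and only if the covariance eigenvalues satisfy

$$\sum_{j\ge1}\Big(\frac{\lambda_j}{j}\Big)^{1/3}<\infty. \tag{E}$$

This fails for Brownian motion, the Brownian bridge and the Ornstein–Uhlenbeck process. For $k\ge2$ no condition on the eigenvalues is needed.

The closest earlier work concerns empirical distribution functions. Kuelbs et al. (2013) gave sufficient conditions for the sets $\{\xi_u\le t\}$ defined by a stochastic process to form a Donsker class. Bartl and Mendelson (2025) bounded the error for Gaussian vectors and arbitrary sets of directions by Talagrand's $\gamma_1$ functional, with additional logarithmic factors. Dirksen et al. (2022) found a cube root effect, like the one in (2.2) below, for Gaussian hyperplane tessellations. Minsker and Shen (2024) studied Tukey's median for anisotropic elliptical laws. To our knowledge, condition (E), the exact rate and the difference between $k=1$ and $k\ge2$ are new.

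In Section 2 we give the results on empirical processes, two of which do not involve a Hilbert space. Section 3 treats the directional estimators and the projection depth process, and Section 4 the halfspace depth process. The proofs are in two appendices. Throughout, the directions defining a depth form a fixed set, which is not estimated from the data. The lower bounds for the directional processes need no symmetry, but those for the depths themselves are proved for symmetric laws.

## 2 Convergence of directional distribution functions

Let $\mathbb H$ be a real separable Hilbert space of dimension at least two. Let $X,X_1,X_2,\dots$ be i.i.d. with law $P$, with $\mathrm E\|X\|^2<\infty$ and injective covariance operator $\Sigma$. We center and scale so that $\mathrm EX=0$ and the eigenvalues of $\Sigma$ are $1=\lambda_1\ge\lambda_2\ge\cdots$. The eigenvectors are $e_1,e_2,\dots$, and $\lambda_j=0$ if $j>\dim\mathbb H$.

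Write $P_n$ for the empirical measure and $\sigma(u)=\langle\Sigma u,u\rangle^{1/2}$. Let $F_u$, $F_{nu}$ and $q_u$ be the distribution function, the empirical distribution function and the quantile function of $\langle X,u\rangle$. Fix $R>1$ and put

$$U=U(R)=\{u:\sigma(u)=1,\ \|u\|\le R\}. \tag{2.1}$$

Up to scaling, these are the unit directions with standard deviation at least $1/R$. We give $U$ the distance $\sigma(u-v)$. It induces the weak topology, so $U$ is compact.

Weak convergence is understood as in van der Vaart and Wellner (1996). All classes of functions are taken to be image admissible Suslin, as the concrete ones below are.

In (M1) and (M2), $(u,v)$ ranges over all pairs with $\sigma(u)=\sigma(v)=1$ and $\langle\Sigma u,v\rangle=0$.

**(M1)** $(\langle X,u\rangle,\langle X,v\rangle)$ has a density $f_{uv}$, and $\int(1+y^2+z^2)f_{uv}(y,z)\,dz\le K$ for all $y$.

**(M2)** For each $\alpha\in(0,1/2)$ there is $\kappa_\alpha\in(0,1]$ such that, whenever $\alpha\le F_u(y)\le1-\alpha$, we have $f_{uv}\ge\kappa_\alpha$ on some disc of radius $\kappa_\alpha$ centered on the line $\{y\}\times\mathbb R$.

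**(M3)** The density $f_u(t)$ of $F_u$ is jointly continuous on $\{(u,t):\sigma(u)=1,\ 0<F_u(t)<1\}$, with the distance $\sigma(u-v)$ on directions.

**Remark 2.1.** These conditions hold for every log-concave law. Indeed, isotropic log-concave densities in the plane have a common exponential envelope, which gives (M1). They also form a weakly compact family, in which weak convergence implies locally uniform convergence inside the support of the limit (see Cule and Samworth, 2010). This gives (M2), and the same fact on the line gives (M3). Direct integration gives the conditions for $X=SG$, where $G$ is Gaussian and $S>0$ is independent of $G$ with $\mathrm E(S^2+S^{-1})<\infty$. This includes Student laws with more than two degrees of freedom.

Define

$$\Delta_n=\sup_{u\in U,\,t\in\mathbb R}|F_{nu}(t)-F_u(t)|,\qquad \Delta_n^-(p)=\sup_{u\in U}\big(p-F_{nu}(q_u(p))\big).$$

Let $m_n=\max\{j:\lambda_j\ge(j/n)^2\}$ and

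$$\Gamma(m)=\Big(\sum_{j\le m}(\lambda_j/j)^{1/3}\Big)^{3/4},\quad \tau_n=\Big(\frac1n\sum_{j>m_n}\lambda_j\Big)^{1/3},\quad \rho_n=\min\Big\{1,\frac{\Gamma(m_n)}{\sqrt n}+\tau_n\Big\}. \tag{2.2}$$

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $R$, $K$ and the $\kappa_\alpha$. They do not depend on $n$, the dimension or the spectrum.

**Theorem 2.1.** *Under* (M1) *and* (M2), *for every* $n\ge1$,

$$c\rho_n\le\mathrm E\Delta_n^-(1/2)\le\mathrm E\Delta_n\le C\rho_n .$$

*The last inequality needs only* (M1).

**Theorem 2.2.** *Under* (M1) *and* (E), *the process* $\{\sqrt n(F_{nu}(t)-F_u(t)):u\in U,\ t\in\mathbb R\}$ *converges weakly to a tight Gaussian process* $Z_1$ *with continuous paths. If* (M1) *and* (M2) *hold and* (E) *fails, then* $\sqrt n\rho_n\to\infty$, *and* $\sqrt n\Delta_n\to\infty$ *in probability.*

**Remark 2.2.** If $\lambda_j\asymp j^{-a}$, then

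$$\rho_n\asymp\begin{cases}n^{-1/2},&a>2,\\ n^{-1/2}(\log n)^{3/4},&a=2,\\ n^{-a/(a+2)},&1<a<2.\end{cases}$$

Brownian motion in $L_2[0,1]$ has $a=2$. If $\lambda_j\asymp j^{-2}(\log j)^{-b}$, then (E) holds exactly when $b>3$. For any spectrum, Hölder's inequality and $m_n^3\le n^2\operatorname{tr}\Sigma$ give $\rho_n\le C(\operatorname{tr}\Sigma/n)^{1/3}$. For $\Sigma=I_d$ and $d\le n$ we recover $\rho_n\asymp(d/n)^{1/2}$.

For Gaussian laws, the proof applies to any set of directions in any space.

**Theorem 2.3.** *Let* $\{\xi_u\}$ *be a centered Gaussian process with unit variances and a countable index set. The class of all sets* $\{\xi_u\le t\}$ *is Donsker for the law of* $\xi$ *if and only if the class of the sets* $\{\xi_u\le0\}$ *is pregaussian.*

By Theorem 2.2, the level sets of a Donsker class of functions need not be Donsker, even for Gaussian linear forms. The next theorem shows that averaging two observations always removes this difficulty when the densities are bounded. Its sample space is arbitrary. For a real function $f$, let $F_f$ be the distribution function of $f(X)$ and put

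$$F^{(k)}_{nf}(t)=\binom nk^{-1}\sum_{i_1<\dots<i_k}I\Big(\frac{f(X_{i_1})+\dots+f(X_{i_k})}k\le t\Big),\qquad F_f^{(k)}(t)=F_f^{*k}(kt).$$

**Theorem 2.4.** *Let* $\mathcal F$ *be a* $P$*-Donsker class such that the variables* $f(X)$, $f\in\mathcal F$, *have densities bounded by* $K$. *Let* $k\ge2$. *Then*

$$\sup_{f\in\mathcal F,\,t\in\mathbb R}\Big|F^{(k)}_{nf}(t)-F^{(k)}_f(t)-k(P_n-P)\big[F_f^{*(k-1)}(kt-f)\big]\Big|=o_P(n^{-1/2}),$$

*and the functions in square brackets form a Donsker class. Hence* $\sqrt n(F^{(k)}_{nf}(t)-F^{(k)}_f(t))$ *converges weakly to a tight Gaussian process* $Z_k$.

In contrast with the VC theorem for U-processes of Arcones and Giné (1993), no entropy condition is placed on the indicator kernels.

## 3 Projection depth processes

Fix $k\ge1$. We use the preceding notation with $f=\langle\cdot,u\rangle$. Let $\mu_k(u)$ and $s_k(u)$ be the median and the MAD of $F_u^{(k)}$. Let $\mu_{nk}(u)$ and $s_{nk}(u)$ be those of $F^{(k)}_{nu}$, with the midpoint convention.

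The first result decides when these estimators satisfy the weak convergence condition (C4)′ of Arcones et al. (2006) in a Hilbert space. Part (i) places no restriction on the directions.

**Theorem 3.1.** *Assume* (M1)–(M3).

*(i) Suppose that* $k\ge2$, *or that* $k=1$ *and* (E) *holds. Then*

$$\big\{\sqrt n\big(\mu_{nk}(u)-\mu_k(u),\ s_{nk}(u)-s_k(u)\big):\|u\|\le1\big\}$$

*converges weakly to a Gaussian process* $(Z_\mu,Z_s)$ *whose paths are continuous for the distance* $\sigma(u-v)$.

*(ii) Suppose that* $k=1$ *and* (E) *fails. Then, with probability tending to one,*

$$c\rho_n\le\sup_{u\in U}|\mu_{n1}(u)-\mu_1(u)|\le C\rho_n .$$

*In particular, the process in (i) is not bounded in probability.*

The outlyingness and the projection depth of $x\in\mathbb H$ are

$$O_k(x,P)=\sup_{u\in U}\frac{\langle x,u\rangle-\mu_k(u)}{s_k(u)},\qquad PD_k(x,P)=\frac1{1+O_k(x,P)}. \tag{3.1}$$

The empirical versions use $\mu_{nk}$, $s_{nk}$ and the same $U$. For elliptical laws and $k=1$, (3.1) is the population depth of Bočinec et al. (2025), who bound the MAD of the directions from below.

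For each depth in this paper, $u(x)$ denotes the set of directions attaining the optimum under $P$. We call $T\subset\mathbb H$ *admissible* if it is finite, or if it is compact and $u(x)$ is a singleton for every $x\in T$.

**Theorem 3.2.** *Assume* (M1)–(M3).

*(i) Suppose that* $k\ge2$, *or that* $k=1$ *and* (E) *holds. Then* $\sup_{x\in\mathbb H}|PD_k(x,P_n)-PD_k(x,P)|=O_P(n^{-1/2})$. *For every admissible* $T$, *in* $l_\infty(T)$,

$$\sqrt n\big(PD_k(x,P_n)-PD_k(x,P)\big)\xrightarrow{w}\min_{u\in u(x)}\frac{Z_\mu(u)+O_k(x,P)Z_s(u)}{s_k(u)(1+O_k(x,P))^2}.$$

*(ii) Suppose that* (E) *fails and that* $X$ *and* $-X$ *have the same law. Then, with probability tending to one,*

$$c\rho_n\le PD_1(0,P)-PD_1(0,P_n)\le\sup_{x\in\mathbb H}|PD_1(x,P_n)-PD_1(x,P)|\le C\rho_n .$$

## 4 Halfspace depth processes

The halfspace depth over $U$ is $HD(x,P)=\inf_{u\in U}F_u(\langle x,u\rangle)$.

**Theorem 4.1.** *Assume* (M1) *and* (M2).

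*(i) If* (E) *holds, then for every admissible* $T$, *in* $l_\infty(T)$,

$$\sqrt n\big(HD(x,P_n)-HD(x,P)\big)\xrightarrow{w}\min_{u\in u(x)}Z_1(u,\langle x,u\rangle).$$

*(ii) If* $X$ *and* $-X$ *have the same law, then for every* $n$,

$$c\rho_n\le\mathrm E\big(HD(0,P)-HD(0,P_n)\big)\le\mathrm E\sup_{x\in\mathbb H}|HD(x,P_n)-HD(x,P)|\le C\rho_n ,$$

*and the supremum is* $O_P(n^{-1/2})$ *if and only if* (E) *holds.*

In $\mathbb R^d$, Arcones et al. (2006) obtain uniform convergence by deleting neighborhoods of the points where $u(x)$ is not a singleton. When (E) fails, this is not enough.

**Proposition 4.1.** *Let* $X$ *be Gaussian and suppose that* (E) *fails. For* $a>0$ *let* $T=\{a\Sigma u:u\in U\}$. *Then* $T$ *is compact, does not contain* $0$, *and is admissible for* $HD$ *and for* $PD_1$. *For both depths,* $\sqrt n$ *times the supremum of the absolute error over* $T$ *tends to infinity in probability.*

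Thus, for Gaussian data, each of these two depth processes converges on all admissible sets if and only if (E) holds.

## Appendix A: Proofs

Below, $\varepsilon_i$ are independent random signs and $g_i$ are independent standard normal variables, all independent of the data. We use symmetrization, contraction, and the inequalities of Bernstein, bounded differences and Sudakov–Fernique. We also use three further facts, whose constants are absolute.

**(F1)** If $Z=\sup_f\sum_if(X_i)$ over a class of functions with values in $[0,1]$, then $\mathrm Ee^Z\le e^{2\mathrm EZ}$. This is the inequality for self-bounding functions (Boucheron et al., 2013, Theorem 6.12).

**(F2)** For a centered Gaussian process $G$ on $T$ with canonical distance $d$, there are $T_l\subset T$ with $|T_l|\le2^{2^l}$ and $\sup_t\sum_{l\ge0}2^{l/2}d(t,T_l)\le C\,\mathrm E\sup G$. This is the majorizing measure theorem (Talagrand, 2014, Chapter 2).

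**(F3)** For $T\subset\{0,1\}^n$,
$$\mathrm E\max_{t\in T}\sum g_it_i\le C\Big(\mathrm E\max_{t\in T}\sum\varepsilon_it_i+\log|T|\Big).$$
This is a special case of the minoration of Bernoulli processes under control in the supremum norm (Talagrand, 2014, Chapter 5).

Write $\xi_u=\langle\cdot,u\rangle$ and $A(u,t)=\{\xi_u\le t\}$. Let $\sigma(v)=1$, $w\in\mathbb H$ and $\phi\ge0$. Decomposing $w$ into a multiple of $v$ and a part uncorrelated with it, we get from (M1)

$$P\phi(\xi_v)\le K\int\phi,\qquad P\big[\xi_w^2\,\phi(\xi_v)\big]\le K\sigma^2(w)\int\phi. \tag{A.1}$$

Splitting according to whether $|\xi_v-t|\le\sigma(w)$ gives

$$P\big(A(v+w,t)\triangle A(v,t)\big)\le P(|\xi_v-t|\le|\xi_w|)\le4K\sigma(w). \tag{A.2}$$

By the Cauchy–Schwarz inequality,

$$\langle x,w\rangle^2\le2\sum_j\langle x,e_j\rangle^2\min(a^2,b^2/\lambda_j)\qquad\text{if }\|w\|\le a,\ \sigma(w)\le b. \tag{A.3}$$

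Put $a_i=\lambda_{2^i}^{1/2}$. Since $(\lambda_j/j)^{1/3}$ is nonincreasing,

$$\Gamma(m)^{4/3}\le\sum_{i=0}^l(2^ia_i)^{2/3}\le2\Gamma(m)^{4/3}\qquad\text{if }2^l\le m<2^{l+1}. \tag{A.4}$$

### Upper bounds

The first lemma is a truncated form of Talagrand's ellipsoid theorem. Given finite sets $U_l\subset U$, we write $u_l$ for a point of $U_l$ nearest to $u$.

**Lemma A.1.** *There are* $U_l\subset U$, $l\ge0$, *with* $\log|U_l|\le C2^l$, *such that for all* $u\in U$ *and* $l_0\le l_1$,

$$\sum_{l=l_0}^{l_1}\big(2^l\sigma(u-u_l)\big)^{1/2}\le C\sqrt R\,\Big(\sum_{i\le l_1}\big(2^ia_i\min(1,2^{i-l_0})\big)^{2/3}\Big)^{3/4}.$$

*Here* $C$ *is absolute.*

*Proof.* Let $u^{(i)}$ be the projection of $u$ on the span of $\{e_j:2^i\le j<2^{i+1}\}$. Let $b_i$ be the least of $R,R/2,\dots,R2^{-i}$ that is at least $\|u^{(i)}\|$. Then $\sum b_i^2\le6R^2$.

At level $l$, delete the blocks $i>l$. For $i\le l$, round $u^{(i)}$ to a $b_i4^{i-l}$-net of the ball of radius $b_i$ in its block. The number of possible results is at most

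$$\prod_{i\le l}(i+1)(3\cdot4^{l-i})^{2^i}\le e^{C2^l}.$$

Let $U_l$ consist of a nearest point of $U$ to each result. For $l\le l_1$,

$$\sigma(u-u_l)\le2\sum_{i\le l_1}a_ib_i\min(1,4^{i-l})+2Ra_{l_1}.$$

So the sum to be bounded is at most

$$C\sum_{i\le l_1}(2^ia_ib_i)^{1/2}\sum_{l\ge l_0}2^{-|i-l|/2}+C(R2^{l_1}a_{l_1})^{1/2}.$$

The inner sum is at most $C\min(1,2^{(i-l_0)/2})$. Apply Hölder's inequality with exponents $4/3$ and $4$. □

A chain of halfspaces has to be stopped at a finite level. The next lemma counts the observations that can still cross the last hyperplane. Dividing by the distance to that hyperplane avoids a logarithmic loss. Counting by contraction is as in Lugosi and Mendelson (2019), and the sum in (A.5) is the local complexity of Mendelson (2002).

Let $\Theta_l=4^{-l}\mathbb Z\cap[-2^l,2^l]$, let $t_l$ be a point of $\Theta_l$ nearest to $t$, and put $\nu_n(u,t)=F_{nu}(t)-F_u(t)$.

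**Lemma A.2.** *Assume* (A.1). *Let* $U_l\subset U$ *satisfy* $\log|U_l|\le C_02^l$ *for* $l_0\le l\le l_1$. *Suppose that*

$$\sup_u\sum_{l=l_0}^{l_1}(2^l\sigma(u-u_l))^{1/2}\le\gamma,\qquad h\ge\max(4^{-l_1},2^{-l_1}\gamma^2).$$

*Then, with* $C$ *depending only on* $K$ *and* $C_0$,

$$\mathrm E\sup_{u,t}|\nu_n(u,t)-\nu_n(u_{l_0},t_{l_0})|\le C\Big(\frac{\gamma+2^{-l_0/2}}{\sqrt n}+\frac{2^{l_1}}n+h+Q\Big),$$

*where*

$$Q=\max_{v\in U_{l_1},\,s\in\Theta_{l_1}}\mathrm E\sup_{u:\,u_{l_1}=v}\Big|\frac1n\sum_i\varepsilon_i\frac{(\xi_u-\xi_v)(X_i)}{\max(h,|\xi_v(X_i)-s|)}\Big|.$$

*Moreover,*

$$Q\le C\Big(\frac1{nh}\sum_j\min(R^2\lambda_j,h^2)\Big)^{1/2}. \tag{A.5}$$

*Proof.* By (A.1), (A.2) and Chebyshev's inequality,

$$P\big(A(u,t)\triangle A(u_l,t_l)\big)\le C\big(\sigma(u-u_l)+4^{-l}\big).$$

There are at most $e^{C2^l}$ pairs $A,A'$ of halfspaces of levels $l$ and $l-1$. Let $z\ge1$. By Bernstein's inequality, outside an event of probability $Ce^{-z}$, all these pairs at all levels satisfy

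$$|(P_n-P)(I_A-I_{A'})|\le Cz\big((2^lP(A\triangle A')/n)^{1/2}+2^l/n\big).$$

Summing over $l_0<l\le l_1$ and integrating over $z$ gives the first two terms of the bound.

It remains to compare $A(u,t)$ with $A(v,s)$, where $v=u_{l_1}$ and $s=t_{l_1}$. Note that $\sigma(u-v)\le h$. Put

$$N=\{|\xi_v-s|\le2h\}\cup\{|\xi_v|\ge2^{l_1}\},\qquad y_u=\frac{\xi_u-\xi_v}{\max(h,|\xi_v-s|)}.$$

At a point of $A(u,t)\triangle A(v,s)$ outside $N$ we have $2h<|\xi_v-s|\le|\xi_u-\xi_v|+h$, so $|y_u|\ge1/2$. The indicator of the symmetric difference is therefore at most

$$\psi_u=\max\{I_N,\min(1,4y_u^2)\}.$$

By (A.1) and Chebyshev's inequality, $P(N)+Py_u^2\le Ch$. Let $Z_{vs}=\sup_{u:u_{l_1}=v}\sum_i\psi_u(X_i)$. Symmetrization and contraction give $\mathrm EZ_{vs}\le Cn(h+Q)$. By (F1) and Jensen's inequality,

$$\mathrm E\max_{v,s}Z_{vs}\le C2^{l_1}+Cn(h+Q).$$

This proves the first claim.

For (A.5), let $Y_i=X_i/\max(h,|\xi_v(X_i)-s|)$. By (A.1), $\mathrm E\langle Y_i,e_j\rangle^2\le4K\lambda_j/h$. Apply (A.3) with $x=\sum\varepsilon_iY_i$, $a=2R$ and $b=h$. □

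*Proof of the upper bound in Theorem 2.1.* Write $m=m_n$ and $\rho=\rho_n$. We may assume $\rho<1$. Since $\Gamma(m)\ge1$ and $\Gamma(m)^{4/3}\ge m(m/n^2)^{1/3}$, we have $\rho\ge\max(n^{-1/2},m/n)$.

Take $l_0=0$ and $2^{l_1}\le n\rho<2^{l_1+1}$. By Hölder's inequality,

$$\Gamma(2^{l_1})^{4/3}\le\Gamma(m)^{4/3}+\Big(\sum_{j>m}\lambda_j\Big)^{1/3}\Big(\sum_{j\le n\rho}j^{-1/2}\Big)^{2/3}\le C(\sqrt n\rho)^{4/3}.$$

By Lemma A.1 and (A.4), we may use Lemma A.2 with $\gamma=C\sqrt n\rho$ and with $h$ a large multiple of $\rho$. Then $\sum_j\min(\lambda_j,h^2)\le mh^2+n\rho^3\le2nh^3$, so $Q\le Ch$. The bounded number of halfspaces of level $0$ contributes at most $C/\sqrt n$. □

### Lower bounds

Let $r_0=\min(1,\sqrt{R^2-1})$. For $v\perp e_1$ with $\|v\|\le r_0$, the direction $\bar v=(e_1+v)/\sigma(e_1+v)$ belongs to $U$. Bounding a chord from below by the sine of its angle gives

$$\sigma(\bar v-\bar v')\ge\sigma(v-v')/2. \tag{A.6}$$

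**Lemma A.3.** *Assume* (M2). *If* $u,v\in U$, $\alpha\le p\le1-\alpha$ *and* $t\in\mathbb R$, *then*

$$P\big(A(u,q_u(p))\triangle A(v,t)\big)\ge\kappa_\alpha^3\,\sigma(u-v)/3.$$

*Proof.* Write $\kappa=\kappa_\alpha$. In a standardized two-dimensional marginal, the two sets are halfplanes with inward unit normals $\mathbf n,\mathbf n'$, where $|\mathbf n-\mathbf n'|=\sigma(u-v)$. Take the center of the disc in (M2) as origin.

The integral of the position vector over the part of the disc in the first halfplane is $\frac23\kappa^3\mathbf n$. For the second halfplane it is a nonnegative multiple of $\mathbf n'$. These vectors differ by at least $\frac13\kappa^3|\mathbf n-\mathbf n'|$. So the symmetric difference has area at least $\frac13\kappa^2|\mathbf n-\mathbf n'|$ inside the disc, where the density is at least $\kappa$. □

**Lemma A.4.** *Let* $\lambda_m>0$ *and* $\delta\ge0$. *There is a nonempty* $\delta$*-separated set* $\Omega\subset U$ *with* $\log|\Omega|\le m$ *and the following property. Every centered Gaussian process on* $\Omega$ *with* $\mathrm E(G_u-G_v)^2\ge\sigma(u-v)$ *satisfies*

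$$\mathrm E\max_\Omega G\ge c\Gamma(m)-C-C\sqrt{m\delta}.$$

*Proof.* Let $2^l\le m<2^{l+1}$. The case $l=0$ is trivial. Otherwise put

$$S=\sum_{i=1}^l(2^ia_i)^{2/3},\qquad b_i=r_0(2^ia_i)^{1/3}S^{-1/2},\qquad r_i=a_ib_i.$$

Then $\sum b_i^2=r_0^2$, and by (A.4),

$$\sum_{i=1}^l(2^ir_i)^{1/2}=\sqrt{r_0}\,S^{3/4}\ge c\Gamma(m)-C.$$

Discard the indices with $r_i<4\delta$. This lowers the sum by at most $C\sqrt{m\delta}$. Among the remaining indices whose $r_i$ lie in the same dyadic interval, keep only the largest. This lowers the sum by at most a constant factor. Call the resulting index set $I$. On every nonempty subset of $I$ we have $\sum r_i\le4\max r_i$.

For $i\in I$, choose a $1/2$-separated set $B_i$ of $2^{2^{i-1}}$ points in the unit ball of the span of $\{e_j:2^{i-1}<j\le2^i\}$. Let $\Omega$ consist of the directions $\bar v_\omega$, where $v_\omega=\sum_{i\in I}b_i\omega_i$ and $\omega_i\in B_i$. Then $\log|\Omega|\le m$. For $\omega\ne\omega'$, (A.6) gives

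$$\sigma(\bar v_\omega-\bar v_{\omega'})\ge\frac14\max_{i:\,\omega_i\ne\omega_i'}r_i\ge\max\Big(\delta,\ \frac1{16}\sum_{i:\,\omega_i\ne\omega_i'}r_i\Big).$$

By the Sudakov–Fernique inequality, $\mathrm E\max G$ is at least the expected maximum of $\sum_{i\in I}(r_i/32)^{1/2}g_{i,\omega_i}$, with independent standard normal $g_{i,\omega_i}$. The latter is at least $c\sum_{i\in I}(2^ir_i)^{1/2}$. □

The next lemma uses the data to choose a direction that pushes about $nh$ observations across a quantile hyperplane.

**Lemma A.5.** *Assume* (M1) *and* (M2). *Let* $p\in[1/2,3/4]$ *and* $0<h\le1$. *If* $nh\ge C$ *and* $\sum_{j\ge2}\min(\lambda_j,h^2)\ge nh^3/2$, *then* $\mathrm E\Delta_n^-(p)\ge ch$.

*Proof.* Let $D$ be the diagonal operator with entries $D_j=\min(1,h^2/\lambda_j)$ for $2\le j\le j_0$, and $D_j=0$ otherwise. Choose the finite $j_0$ so that $w^2:=\sum D_j\lambda_j\ge nh^3/4$. With $|x|_D=\langle x,Dx\rangle^{1/2}$,

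$$\|Dx\|\le|x|_D,\qquad\sigma(Dx)\le h|x|_D. \tag{A.7}$$

Let $\kappa=\kappa_{1/8}$, $q=q_{e_1}(p)$ and

$$V_0=\{q-\kappa h/2\le\xi_{e_1}\le q\},\qquad V=\{x\in V_0:|x|_D\ge c_1w\}.$$

For each choice of signs, $y=\sum\pm D_j^{1/2}e_j$ has $\sigma(y)=w$. So (M2) gives $P(V_0\cap\{|\xi_y|\ge\kappa w/4\})\ge\kappa^3h/4$. By Chebyshev's inequality in the signs, the average of this probability is at most $P(V)+16Khc_1^2/\kappa^2$. For small $c_1$ we obtain $ch\le P(V)\le Kh$.

For $v\perp e_1$ with $\|v\|\le r_0$, write $A_v=A(\bar v,q_{\bar v}(p))=\{\xi_{e_1+v}\le q_{e_1+v}(p)\}$. By (M2), the density of $F_{e_1}$ is at least $\kappa^2$ almost everywhere between its $1/8$ and $7/8$ quantiles. Together with (A.2), this lets us fix a constant $r\in(0,r_0]$ such that $\sigma(v)\le rh$ implies

$$|q_{e_1+v}(p)-q|\le h,\qquad P(V\setminus A_v)\le8Krh\le P(V)/4. \tag{A.8}$$

Let $n'=\lfloor\theta n\rfloor$, where $\theta\in(0,1)$ is a small constant. Define

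$$S=\sum_{i\le n'}X_iI_V(X_i),\qquad v=rDS/|S|_D,$$

with $v=0$ if $|S|_D=0$. Define $S'$ and $v'$ in the same way, omitting $X_1$. By (A.7), both $v$ and $v'$ satisfy (A.8).

The observations with $i>n'$ are independent of $v$. Also $X_1$ is independent of $v'$, and $v=v'$ unless $X_1\in V$. Therefore

$$\begin{aligned}\mathrm E\Delta_n^-(p)\ge\mathrm E\big(p-P_n(A_v)\big)&=\frac{n'}n\big[\Pr(X_1\in V\cap A_{v'})-\Pr(X_1\in V\cap A_v)\big]\\&\ge\frac{n'}n\Big[\frac34P(V)-\Pr(X_1\in V\cap A_v)\Big].\end{aligned}$$

If $X_1\in V$ and $\langle X_1,v\rangle>2h$, then $X_1\notin A_v$. So it suffices to show that $\langle X_1,v\rangle>2h$ with probability at least $3/4$, given $X_1\in V$.

By (A.1), $P[\xi_y^2I_V]\le Kh\sigma^2(y)$ for all $y$. For $b=\mathrm E[XI_V(X)]$ this gives $|b|_D^2=P[\xi_{Db}I_V]\le Kh\,\sigma(Db)$, and hence $|b|_D\le Kh^2$. Using $nh^3\le4w^2$ and (A.7),

$$\mathrm E|S'|_D^2\le n'Khw^2+n'^2K^2h^4\le C\theta w^4/h^2,\qquad \mathrm E\big[\langle X_1,DS'\rangle^2\mid X_1\in V\big]\le C\theta w^4 .$$

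Thus, with conditional probability at least $3/4$, we have $|S'|_D\le C\sqrt\theta\,w^2/h$ and $|\langle X_1,DS'\rangle|\le C\sqrt\theta\,w^2$. For small $\theta$ the last bound is at most $|X_1|_D^2/2$, and then

$$\langle X_1,v\rangle\ge\frac r2\,\frac{|X_1|_D^2}{|X_1|_D+|S'|_D}\ge c\min(w,h/\sqrt\theta).$$

Since $w\ge h\sqrt{nh}/2$, this exceeds $2h$ when $\theta$ is small and $nh$ is large. □

*Proof of the lower bound in Theorem 2.1.* Write $m=m_n$ and $h_n=\max(m/n,\min(1,\tau_n))$. We first show that

$$\mathrm E\Delta_n^-(p)\ge ch_n\qquad\text{if }nh_n\ge C,\ \ p\in[1/2,3/4]. \tag{A.9}$$

If $\min(1,\tau_n)\ge2m/n$, use Lemma A.5 with $h=\min(1,\tau_n)$. Its hypothesis holds because $\lambda_j\le h^2$ for $j>m$. Otherwise use $h=m/n\ge h_n/2$. The terms $2\le j\le m$ then contribute $(m-1)h^2\ge nh^3/2$.

Next take $\Omega$ from Lemma A.4 with $\delta=C_1m/n$. Let

$$t_u=\big(I\{\xi_u(X_i)\le q_u(1/2)\}\big)_{i\le n}\in\{0,1\}^n.$$

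Choose $C_1$ large. Lemma A.3, Chernoff's bound and a union bound over at most $e^{2m}$ pairs show that, with probability at least $1/2$,

$$|t_u-t_v|^2\ge cn\,\sigma(u-v)\qquad\text{for all }u,v\in\Omega.$$

On this event, Lemma A.4 and (F3) give

$$\mathrm E_\varepsilon\max_\Omega\sum_i\varepsilon_it_{ui}\ge c\sqrt n\,\Gamma(m)-C\sqrt n-Cm.$$

The left side is always nonnegative, and it is unchanged if $t_{ui}$ is replaced by $t_{ui}-1/2$. Desymmetrization yields

$$\mathrm E\max_{u\in\Omega}|F_{nu}(q_u(1/2))-1/2|\ge c\frac{\Gamma(m)}{\sqrt n}-C\Big(\frac mn+\frac1{\sqrt n}\Big). \tag{A.10}$$

Almost surely no observation lies on one of these finitely many hyperplanes. Since $U=-U$, the left side of (A.10) is at most $\mathrm E\Delta_n^-(1/2)$. The directions $\pm e_1$ alone give $\mathrm E\Delta_n^-(1/2)\ge c/\sqrt n$. With (A.9), this shows $\mathrm E\Delta_n^-(1/2)\ge c(h_n+n^{-1/2})$ for all $n$. Adding a small multiple of (A.10) completes the proof. □

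### Central limit theorems

*Proof of Theorem 2.2.* Assume (E) and let $\eta>0$. By Lemma A.1, (A.4) and dominated convergence, we can choose $l_0$ so that $2^{-l_0/2}\le\eta$ and Lemma A.2 applies with $\gamma=\eta$ for every $l_1\ge l_0$. For large $n$ take

$$\eta\sqrt n/2<2^{l_1}\le\eta\sqrt n,\qquad h=2\eta/\sqrt n. \tag{A.11}$$

The terms of (E) are nonincreasing, so $\lambda_j=o(j^{-2})$. Hence $\sum_j\min(R^2\lambda_j,h^2)=o(h)$ and $Q=o(n^{-1/2})$. Thus

$$\limsup_n\sqrt n\,\mathrm E\sup_{u,t}|\nu_n(u,t)-\nu_n(u_{l_0},t_{l_0})|\le C\eta. \tag{A.12}$$

This finite approximation and the multivariate central limit theorem give weak convergence to a tight Gaussian process. By (A.2), the map $(u,t)\mapsto I_{A(u,t)}\in L_2(P)$ is continuous, so the limit has continuous paths.

If (E) fails, then $m_n\to\infty$ and $\sqrt n\rho_n\ge\min(\sqrt n,\Gamma(m_n))\to\infty$. By bounded differences, $\Delta_n-\mathrm E\Delta_n=O_P(n^{-1/2})$. Now apply Theorem 2.1. □

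*Proof of Theorem 2.3.* Only sufficiency needs proof. Write $\sigma(u-v)=\|\xi_u-\xi_v\|_2$. The first assertion of Lemma A.2 uses only unit variances and (A.1), which hold here with an absolute $K$.

The Gaussian process indexed by the sets $\{\xi_u\le0\}$ has squared distance $\pi^{-1}\arccos\mathrm E\xi_u\xi_v\ge\sigma(u-v)/\pi$. By hypothesis, the index set splits into finitely many pieces on each of which this process has arbitrarily small expected supremum. Apply (F2) to each piece and take unions. For any $\eta>0$ this gives sets $U_l$ with

$$\sup_u\sum_{l\ge0}(2^l\sigma(u-u_l))^{1/2}\le\eta,$$

and with $\log|U_l|\le2^{l+1}$ for all $l\ge l_0$. Enlarge $l_0$ so that $2^{-l_0/2}\le\eta$, and choose $l_1$ and $h$ as in (A.11).

Since $\sigma(u-u_l)\le\eta^22^{-l}$, chaining $\xi$ from level $l_1$ gives $\mathrm E\sup_u|\xi_u-\xi_{u_{l_1}}|\le C\eta^22^{-l_1/2}$. Fix $v$ and $s$. For $u_{l_1}=v$ write $\xi_u-\xi_v=\beta_u\xi_v+\zeta_u$, where $\zeta$ is independent of $\xi_v$. Then $|\beta_u|\le h$, and $\mathrm E\sup|\zeta_u|\le C\eta^22^{-l_1/2}$ by Jensen's inequality.

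Let $c_i=1/\max(h,|\xi_v(X_i)-s|)$. Given the $\xi_v(X_i)$, the process $\sum\varepsilon_ic_i\zeta_u(X_i)$ has the law of $(\sum c_i^2)^{1/2}\zeta_u$. By (A.1), $\mathrm E[c_i^2(1+\xi_v^2(X_i))]\le C/h$. Hence

$$Q\le C(nh)^{-1/2}(\eta^22^{-l_1/2}+h)\le(C\eta+o(1))/\sqrt n,$$

and (A.12) follows again. □

For Theorem 2.4, let $\mathcal M_L=\mathcal M_L(\mathcal F)$ be the class of all $\phi\circ f$, where $f\in\mathcal F$ and $\phi:\mathbb R\to[0,1]$ is monotone and $L$-Lipschitz. Put $w_n(\mathcal F)=\mathrm E_g\sup_f|n^{-1/2}\sum g_if(X_i)|$. For linear functions, bounds related to (A.13) appear in Boedihardjo (2024).

**Lemma A.6.** *With an absolute constant* $C$,

$$\mathrm E\|P_n-P\|_{\mathcal M_L}\le Cn^{-1/2}\big(1+L\,\mathrm Ew_n(\mathcal F)\big). \tag{A.13}$$

*If* $\mathcal F$ *is Donsker, so is* $\mathcal M_L$.

*Proof.* Let $\|\cdot\|_n$ be the norm of $L_2(P_n)$. For a class $\mathcal G$ put

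$$J_l(\mathcal G)=\inf\ \sup_{f\in\mathcal G}\sum_{i\ge l}2^{i/2}\operatorname{dist}(f,\mathcal G_i),$$

where the infimum is over sets $\mathcal G_i\subset L_2(P_n)$ with $|\mathcal G_i|\le2^{2^i}$. By (F2), $J_0(\mathcal G)\le Cw_n(\mathcal G)$.

Under any probability measure, monotone functions into $[0,1]$ have $L_2$ covering numbers at most $e^{C/\epsilon}$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). So for each $f'$ in an approximating set of level $i$, all the $\phi\circ f'$ lie within $C2^{-i}$ of a set of $2^{2^i}$ elements. Since $\|\phi\circ f-\phi\circ f'\|_n\le L\|f-f'\|_n$,

$$J_{l+1}(\mathcal M_L)\le C\big(LJ_l(\mathcal F)+2^{-l/2}\big).$$

Chaining from level $l+1$ gives, for every $\delta>0$,

$$\mathrm E_\varepsilon\sup_{\substack{\psi,\psi'\in\mathcal M_L\\ \|\psi-\psi'\|_n\le\delta}}\Big|n^{-1/2}\sum_i\varepsilon_i(\psi-\psi')(X_i)\Big|\le C\big(2^{l/2}\delta+LJ_l(\mathcal F)+2^{-l/2}\big). \tag{A.14}$$

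Taking $l=0$, $\delta=1$ and $\psi'=0$ proves (A.13).

Now let $\mathcal F$ be Donsker. Centering its elements does not change $\mathcal M_L$, so assume $Pf=0$. Let $\eta>0$. By the multiplier central limit theorem (van der Vaart and Wellner, 1996, Lemma 2.3.11 and Section 2.9), there is a map $\pi:\mathcal F\to\mathcal F$ with finite range such that $\limsup_n\mathrm Ew_n(\{f-\pi f\})\le\eta$. Taking sums of the approximating sets with $\pi(\mathcal F)$ shows that $J_l(\mathcal F)\le Cw_n(\{f-\pi f\})$ once $2^{2^{l-1}}\ge|\pi(\mathcal F)|$.

In particular $\mathrm Ew_n(\mathcal F)$ stays bounded. By (A.14) and contraction, $\|\psi-\psi'\|_n^2\to P(\psi-\psi')^2$ in mean, uniformly over $\mathcal M_L$. The empirical covering numbers of $\mathcal M_L$ at each fixed radius are bounded in probability, so $\mathcal M_L$ is totally bounded in $L_2(P)$. Finally, symmetrization and (A.14) give asymptotic equicontinuity, on letting $n\to\infty$, $\delta\to0$, $l\to\infty$ and $\eta\to0$ in this order. □

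**Lemma A.7.** *Let* $F$ *be a* $K$*-Lipschitz distribution function and* $G$ *an empirical distribution function. Let* $d=\sup_\phi|\int\phi\,d(G-F)|$, *over monotone* $K$*-Lipschitz* $\phi:\mathbb R\to[0,1]$. *For every* $L\ge4K$ *there are* $L$*-Lipschitz distribution functions* $G^-\le G\le G^+$ *with*

$$\int|G^\pm-G|\le16d/L,\qquad\|G^\pm-G\|_\infty\le4\sqrt d .$$

*Proof.* Let $y_1\le\dots\le y_n$ be the points defining $G$. Put $z_1=y_1$ and $z_i=\max(y_i,z_{i-1}+1/(nL))$. Let $G^-$ have density $L$ on the union of the intervals $[z_i,z_i+1/(nL)]$.

Each component $I_j$ of this union has the same mass $\ell_j$ under $G$ and $G^-$, and has length $\ell_j/L$. We have $0\le G-G^-\le\ell_j$ on $I_j$, and $G=G^-$ elsewhere. So it suffices to show that $\sum\ell_j^2\le16d$. Consider

$$\psi(y)=\max_j\big(\ell_j/4-K\operatorname{dist}(y,I_j)\big)_+ .$$

This function is $K$-Lipschitz, has compact support, and has total variation at most $1/2$. It is therefore a difference of two of the functions $\phi$. Moreover,

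$$\int\psi\,dG\ge\frac14\sum\ell_j^2,\qquad\int\psi\,dF\le K\sum_j\frac{\ell_j}4\Big(\frac{\ell_j}L+\frac{\ell_j}{4K}\Big)\le\frac18\sum\ell_j^2 .$$

Hence $\sum\ell_j^2\le16d$. Reflection gives $G^+$. □

*Proof of Theorem 2.4.* Write $F=F_f$ and $G=F^{(1)}_{nf}$. All estimates below are uniform in $f$ and $t$. Since $|F^{(k)}_{nf}(t)-G^{*k}(kt)|\le k^2/n$, we may work with $G^{*k}$.

Let $d_n=\|P_n-P\|_{\mathcal M_K}$, which is $O_P(n^{-1/2})$ by Lemma A.6. For every $L$ we have $\|G-F\|_\infty\le\|P_n-P\|_{\mathcal M_L}+K/L$. Hence $\|G-F\|_\infty=o_P(1)$.

Fix $L\ge4K$ and take $G^+$ from Lemma A.7. Put $\phi=F^{*(k-1)}$ and

$$\phi_j=G^+*G^{*j}*F^{*(k-2-j)},\qquad0\le j\le k-2 .$$

We have $G^{*k}\le G^+*G^{*(k-1)}$. Replace the $k-1$ factors $G$ by $F$, one at a time. Since $k\ge2$, $\phi$ has a density bounded by $K$, and so $G^+*\phi\le G*\phi+16Kd_n/L$. This gives

$$G^{*k}(t)-F^{*k}(t)\le(P_n-P)\phi(t-f)+\sum_{j=0}^{k-2}(P_n-P)\phi_j(t-f)+\frac{16Kd_n}L. \tag{A.15}$$

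Each $\phi_j$ is an $L$-Lipschitz distribution function, and $\|\phi_j-\phi\|_\infty=o_P(1)$. By the asymptotic equicontinuity of $\mathcal M_L$, the right side of (A.15) equals

$$k(P_n-P)\phi(t-f)+16Kd_n/L+o_P(n^{-1/2}).$$

Using $G^-$ gives the corresponding lower bound. As $d_n$ does not depend on $L$, and $L$ is arbitrary, the expansion follows. The functions $\phi(kt-f)$ belong to $\mathcal M_K$, which is Donsker. □

### Depth processes

Theorem 3.1 is proved in Appendix B. We also use the following form of Theorem 2.1 of Arcones et al. (2006).

**Lemma A.8.** *Let* $T$ *be a compact metric space, and let* $g$ *and* $W$ *be continuous on* $T\times U$. *Suppose that* $\sqrt n(g_n-g)\to W$ *uniformly. Let* $u(x)$ *be the set of maximizers of* $g(x,\cdot)$. *Then for every* $x\in T$,

$$\sqrt n\big(\sup_ug_n(x,u)-\sup_ug(x,u)\big)\to\max_{u\in u(x)}W(x,u).$$

*The convergence is uniform if every* $u(x)$ *is a singleton.*

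*Proof.* Evaluating $g_n$ on $u(x)$ gives the lower bound, uniformly in $x$. For the upper bound let $x_n\to x$, and let $u_n$ maximize $g_n(x_n,\cdot)$ within $1/n$. All limit points of $u_n$ lie in $u(x)$, and the left side at $x_n$ is at most $W(x_n,u_n)+o(1)$. In the singleton case $u(\cdot)$ is continuous, which gives uniformity. □

*Proof of Theorem 3.2.* On $U$, $s_k$ is bounded away from zero and infinity, by (M1) and Chebyshev's inequality. Put

$$b_n=\frac{\sup_U|\mu_{nk}-\mu_k|+\sup_U|s_{nk}-s_k|}{\inf_Us_{nk}} .$$

Since $U=-U$, we have $|O_k(x,P_n)-O_k(x,P)|\le b_n(1+O_k(x,P))$. So the error of the depth is at most $b_n$ for all $x$. The uniform bound in (i) follows from Theorem 3.1(i). The upper bound in (ii) follows from (B.1), Theorem 2.1 and bounded differences.

For the limit in (i), let $g(x,u)=(\langle x,u\rangle-\mu_k(u))/s_k(u)$, which is continuous on $T\times U$, and let $g_n$ be its empirical version. By Theorem 3.1(i), $\sqrt n(g_n-g)$ converges weakly to $-(Z_\mu+gZ_s)/s_k$. Apply Lemma A.8 to an almost sure representation, and then differentiate $y\mapsto1/(1+y)$.

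In (ii), $\mu_1=0$. So $O_1(0,P)=0$ and $O_1(0,P_n)=\sup_U|\mu_{n1}|/s_{n1}$. The lower bound now follows from Theorem 3.1(ii). □

*Proof of Theorem 4.1.* Part (i) follows from Theorem 2.2 and Lemma A.8, with $g(x,u)=-F_u(\langle x,u\rangle)$.

In (ii), the supremum is at most $\Delta_n$, and $HD(0,P)-HD(0,P_n)=\Delta_n^-(1/2)$. Theorem 2.1 gives the inequalities. The last assertion follows from Theorem 2.2, since $\Delta_n^-(1/2)$ differs from its mean by $O_P(n^{-1/2})$. □

*Proof of Proposition 4.1.* The set $T$ is a continuous image of $U$, and $0\notin T$ because $\Sigma$ is injective. On $U$ we have $F_u=\Phi$, $\mu_1=0$ and $s_1=s:=\Phi^{-1}(3/4)$. Let $x=a\Sigma u$. By the Cauchy–Schwarz inequality, the unique optimal direction at $x$ is $u$ for $PD_1$ and $-u$ for $HD$. Also $O_1(x,P)=a/s$. Hence

$$HD(x,P)-HD(x,P_n)\ge\Phi(-a)-F_{n,-u}(-a),\qquad O_1(x,P_n)-O_1(x,P)\ge\frac{a-\mu_{n1}(u)}{s_{n1}(u)}-\frac as .$$

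After multiplication by $\sqrt n$, both right sides converge, on finite sets of directions, to centered Gaussian processes with bounded variances. For the second, use (B.2) on a finite set, which does not require (E).

Both limits have squared increments at least $c_a\sigma(u-v)$ for some $c_a>0$. For the first this is Lemma A.3. The second limit is $-Z_\mu/s-aZ_s/s^2$. Here $Z_\mu$ and $Z_s$ are independent, since they come from odd and even functions of $X$, and Lemma A.3 applies to $Z_\mu$.

Lemma A.4 with $\delta=0$ and $m\to\infty$ gives finite sets on which the expected maxima tend to infinity. By Gaussian concentration, the maxima tend to infinity in probability. This proves the claim. □

## Appendix B: Uniform limits of the directional estimators

In this appendix the constants may also depend on $k$.

Let $\sigma(u)=1$. The density $f_u^{(k)}$ of $F_u^{(k)}$ is at most $kK$. It is also bounded below, uniformly in $u$, on each interval $I_\alpha=[q_u(\alpha),q_u(1-\alpha)]$. Indeed, $f_u\ge\kappa_{\alpha/2}^2$ on $I_{\alpha/2}$, which contains the $\alpha/(2K)$-neighborhood of $I_\alpha$, and we can restrict the convolution integral to this neighborhood.

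The law $F_u^{(k)}$ gives mass at most $k\alpha$ to either side of $I_\alpha$. So $f_u^{(k)}$ is positive where $0<F_u^{(k)}<1$, and uniformly bounded below where $1/8\le F_u^{(k)}\le7/8$. At one of the points $\mu_k(u)\pm s_k(u)$, the value of $F_u^{(k)}$ lies in $[1/4,3/4]$. Inverting the equations that define the median and then the MAD, we get

$$|\mu_{nk}(u)-\mu_k(u)|+|s_{nk}(u)-s_k(u)|\le C\|F^{(k)}_{nu}-F_u^{(k)}\|_\infty \tag{B.1}$$

whenever the norm on the right is at most $c$. These constants do not depend on $R$.

*Proof of Theorem 3.1(i).*

**Step 1: convergence on $U(R)$ for fixed $R$.** The class $\{\xi_u:\|u\|\le R\}$ is Donsker, by the central limit theorem in $\mathbb H$. So Theorem 2.2 or Theorem 2.4 gives $\sqrt n(F^{(k)}_{nu}-F_u^{(k)})\xrightarrow{w}Z_k$ on $U\times\mathbb R$. The limit has continuous paths, because by (A.2) the functions indexing it depend continuously on $(u,t)$ in $L_2(P)$.

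By (M3) and Scheffé's lemma, $u\mapsto f_u$ is continuous in $L_1$. Hence $f_u^{(k)}(t)$ is jointly continuous where $0<F_u^{(k)}(t)<1$. The points $\mu=\mu_k(u)$ and $\mu^\pm=\mu_k(u)\pm s_k(u)$ lie in this region. They are uniquely determined, and hence continuous in $u$.

Pass to an almost sure representation. By compactness of $U$,

$$F^{(k)}_{nu}(t+y/\sqrt n)=F_u^{(k)}(t)+n^{-1/2}\big(Z_k(u,t)+yf_u^{(k)}(t)+o(1)\big),$$

uniformly in $u\in U$, $t\in\{\mu,\mu^+,\mu^-\}$ and bounded $y$. The same holds for left limits. Monotone inversion, first for the median and then for the MAD, gives uniform convergence to

$$Z_\mu(u)=-\frac{Z_k(u,\mu)}{f_u^{(k)}(\mu)},\qquad Z_s(u)=-\frac{Z_k(u,\mu^+)-Z_k(u,\mu^-)+\big(f_u^{(k)}(\mu^+)-f_u^{(k)}(\mu^-)\big)Z_\mu(u)}{f_u^{(k)}(\mu^+)+f_u^{(k)}(\mu^-)}. \tag{B.2}$$

By homogeneity, the process converges on $\{\|u\|\le1,\ \sigma(u)\ge1/R\}$ for each $R$. It remains to show that it is uniformly small when $\sigma(u)$ is small.

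**Step 2: dependence on $R$.** In this step and the next, the constants may depend on the spectrum but not on $R$. Let $\Delta_{nk}(R)=\sup_{u\in U(R)}\|F^{(k)}_{nu}-F_u^{(k)}\|_\infty$. We claim that

$$\sup_{n\ge k}\sqrt n\,\mathrm E\Delta_{nk}(R)=o(R)\qquad\text{as }R\to\infty. \tag{B.3}$$

For $k=1$, apply Lemmas A.1 and A.2 with $l_0=0$, $2^{l_1}\asymp\sqrt{nR}$, $\gamma=C\sqrt R$ and $h=C\sqrt{R/n}$. Since $\lambda_j\le Cj^{-2}$, we have $\sum_j\min(R^2\lambda_j,h^2)\le CRh$. Hence $\mathrm E\Delta_{n1}(R)\le C\sqrt{R/n}$.

Next let $\mathcal F_R=\{\xi_u:\sigma(u)\le1,\ \|u\|\le R\}$. By (A.3) and dominated convergence,

$$\mathrm Ew_n(\mathcal F_R)\le\Big(2\sum_j\min(R^2\lambda_j,1)\Big)^{1/2}=o(R). \tag{B.4}$$

For $k\ge2$, (A.15) and its lower counterpart, with $L=4K$, give

$$\Delta_{nk}(R)\le(k+4)\|P_n-P\|_{\mathcal M_{4K}(\mathcal F_R)}+k^2/n.$$

So (B.3) follows from (A.13) and (B.4).

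**Step 3: directions of small variance.** Fix a small $\eta>0$. By bounded differences, $\Delta_{nk}(R)$ exceeds its mean by $\sqrt{R/n}$ with probability at most $e^{-2R/k^2}$. By (B.3) there is $R_0$ such that, for each $n$, with probability at least $1-\eta$,

$$\Delta_{nk}(R)\le\eta^2R/\sqrt n\qquad\text{for all }R=2^i\ge R_0 .$$

Let $\|u\|\le1$ and $\eta/\sqrt n\le\sigma(u)\le1/R_0$. Choose $R=2^i$ with $1\le R\sigma(u)<2$. Then $u/\sigma(u)\in U(R)$, and on the above event $\Delta_{nk}(R)\le2\eta$. By (B.1) and homogeneity, the errors of both estimators at $u$ are at most $C\sigma(u)\Delta_{nk}(R)\le C\eta^2/\sqrt n$.

Now let $\|u\|\le1$ and $\sigma(u)<\eta/\sqrt n$. Put $R=\sqrt n/\eta$, so that $\xi_{Ru}\in\mathcal F_R$. By (A.13) and (B.4), $\|P_n-P\|_{\mathcal M_1(\mathcal F_R)}\to0$ in probability. With Chebyshev's inequality, this shows that $P_n(|\xi_{Ru}|>C)<1/(4k)$ for all such $u$, with probability tending to one. Then more than three quarters of the averages of $k$ projected observations lie in $[-C,C]$. Hence $|\mu_{nk}(u)|+s_{nk}(u)\le3C\eta/\sqrt n$. The same bound holds for the population values.

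Together with Step 1, this proves asymptotic equicontinuity on the unit ball for the distance $\sigma(u-v)$, and so (i). □

*Proof of Theorem 3.1(ii).* Here $\rho_n\to0$ and $\sqrt n\rho_n\to\infty$. By bounded differences, $\Delta_n$, $\Delta_n^-(p)$ and the maximum in (A.10) differ from their means by $o_P(\rho_n)$. The upper bound follows from Theorem 2.1 and (B.1).

For the lower bound, fix a small constant $\delta>0$ and take $h_n$ as in (A.9). The statements below hold with probability tending to one.

Suppose first that $h_n\ge\delta\rho_n$. Let $c_0\le1$ be the constant in (A.9), and put $p=1/2+c_0h_n/4$. Then $\Delta_n^-(p)\ge c_0h_n/2$, so $F_{nu}(q_u(p))<1/2$ for some $u\in U$. For this direction,

$$\mu_{n1}(u)\ge q_u(p)\ge\mu_1(u)+c_0\delta\rho_n/(4K).$$

Suppose next that $h_n<\delta\rho_n$. Then $\Gamma(m_n)/\sqrt n\ge(1-\delta)\rho_n$. For small $\delta$, (A.10) gives a direction $u\in\Omega$ with

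$$|F_{nu}(\mu_1(u))-1/2|\ge c_2\rho_n,$$

where $c_2$ does not depend on $\delta$. Put $y=\delta\rho_n$. By (F1), applied to single sets, and a union bound over $\Omega$,

$$\max_{u\in\Omega}P_n\big(|\xi_u-\mu_1(u)|\le y\big)\le4Ky+m_n/n+y\le(4K+2)\delta\rho_n,$$

outside an event of probability $e^{-ny}$. If $|\mu_{n1}(u)-\mu_1(u)|\le y$, the left side also bounds $|F_{nu}(\mu_1(u))-1/2|$. This is impossible when $(4K+2)\delta<c_2$. Hence $\sup_U|\mu_{n1}-\mu_1|>\delta\rho_n$.

Finally, $U/R$ lies in the unit ball, so the process in (i) is not bounded in probability. □
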